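\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tl}{\widetilde{o}}
\newcommand{\au}{\overline{a}}
\newcommand{\al}{\underline{a}}
\newcommand{\dn}{\,d\widetilde{n}}

\title{\textbf{A Proof that Random Matrices are Optimally Democratic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressive sensing matrix is \emph{democratic} if it keeps the restricted isometry property of order $K$ and constant $\delta$ after any $D$ of its rows are deleted. Gaussian matrices are known to be democratic, with bounds on the number of rows that leave constant factors undetermined. We find the exact threshold, to leading order and for every $D$, when $K$ is sublinear in the dimension $N$ and exceeds every power of $\log(N/K)$. We then show that design cannot improve on it. For $\delta\le1/7$, no real matrix is democratic with asymptotically fewer rows, and for every $\delta<1$, no tight frame is. For small $\delta$ the optimal number of rows is asymptotic to $\delta^{-2}\big(\sqrt h+\sqrt{h+\delta D\log(1/\delta)}\big)^2$, where $h=K\log(N/K)$. The converse rests on a procedure that, given a deterministic matrix, builds a sparse signal whose measurements imitate a prescribed non-Gaussian distribution.
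\end{abstract}

\section{Introduction}

In \emph{compressive sensing} (CS), a signal $x\in\R^N$ with at most $K$ nonzero entries is observed through
\[
y=\Phi x,
\]
where $\Phi$ is a real $M\times N$ matrix. Some entries of $y$ may never reach the decoder, for instance because they saturate a quantizer. Which entries are lost can depend on $x$, so it is natural to ask for a guarantee against every pattern of losses. Such a guarantee can be phrased using the \emph{restricted isometry property} (RIP) of Cand\`es and Tao~\cite{CT}.

\begin{definition}
The matrix $\Phi$ has the RIP of order $K$ with constant $\delta\in(0,1)$ if $\|\Phi x\|^2\in[1-\delta,1+\delta]$ for every $K$-sparse unit vector $x$.
\end{definition}

Unmarked norms are Euclidean or operator norms. We write $\Phi^\Gamma$ for the submatrix formed by the rows in $\Gamma$. The next notion is taken from Davenport, Laska, Boufounos and Baraniuk~\cite{DLBB}.

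\begin{definition}
The matrix $\Phi$ is $(M-D,K,\delta)$-democratic if $\Phi^\Gamma$ has the RIP of order $K$ with constant $\delta$ whenever $|\Gamma|\ge M-D$.
\end{definition}

The main theorem of~\cite{DLBB} shows that a Gaussian matrix with $C(\delta)(K+D)\log\frac{N+M}{K+D}$ rows is democratic. Constant fractions of corrupted or erased rows were later treated by Li~\cite{Li} and by Voroninski and Xu~\cite{VX}, and Bernoulli matrices by Lu~\cite{Lu}. The closest result to ours is due to Han and Xu~\cite{HX}. They show that a Gaussian matrix is democratic if $M\ge C\delta^{-2}K\log(eN/\delta K)$ and $D/M\le c\delta/\log(1/\delta)$, and that this erasure ratio has the right order for Gaussian matrices.

Exact constants are available at two edges of the problem. With no erasures and $K$ fixed, Dong, Jiang, Pham and Yao~\cite{DJPY} find the RIP threshold of a Gaussian matrix; see also~\cite{CJL}. With no sparsity ($K=N$), democratic matrices are the erasure-robust frames of~\cite{FM,Wang}. There, Colbrook and Stepaniants~\cite[Theorem 7.1]{CS} identify the best lower bound among matrices with unit rows as $N$ and $M/N$ tend to infinity.

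Between these edges the adversary can coordinate two choices. It can search the sparse signals for one whose measurements are unusually small and also unusually heavy-tailed, and then delete the tail. We compute exactly what this achieves against a Gaussian matrix. Our main contribution is to show that the same attack can be mounted against a deterministic matrix, where there is no randomness to supply such a signal.

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:disc} discusses its consequences and its limits. Section~\ref{sec:thms} proves the supporting theorems.

\section{Random matrices are optimally democratic}\label{sec:main}

Let $\gamma=\cN(0,1)$, and let $\KL(\nu)$ be the relative entropy of a law $\nu$ with respect to $\gamma$. Thus $\KL(\cN(0,\lambda))=J(\lambda):=(\lambda-1-\log\lambda)/2$. For $y\in\R^M$ put $\cE_\tau(y)=\frac1M\sum_i\min(y_i^2,\tau)$. Then
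\begin{equation}\label{eq:trim}
\min_{|\Gamma|\ge M-D}\frac1M\sum_{i\in\Gamma}y_i^2=\max_{\tau\ge0}\Big\{\cE_\tau(y)-\frac DM\tau\Big\}.
\end{equation}
The maximum is attained at the $(D+1)$st largest $y_i^2$, which is at most $\|y\|^2/(D+1)$. The analogous quantity for a law, or for a random variable with that law, is
\[
\cT_\beta(\nu)=\sup_{\tau\ge0}\big\{\E_\nu\min(z^2,\tau)-\beta\tau\big\}.
\]
For $\rho\ge0$ and $0\le\beta<1$, let $\lambda_+(\rho)\ge1$ solve $J(\lambda_+)=\rho$, and define
\[
\lambda_-(\rho,\beta)=\min_{\KL(\nu)\le\rho}\cT_\beta(\nu),\qquad
\Delta(\rho,\beta)=\frac{\lambda_+(\rho)-\lambda_-(\rho,\beta)}{\lambda_+(\rho)+\lambda_-(\rho,\beta)}.
\]
Lemma~\ref{lem:law} below identifies the minimizer. Throughout, $\ell=\log(N/K)$ and $h=K\ell$. By the same lemma there is a unique real number $M_0>D$ with
\begin{equation}\label{eq:M0}
\Delta(h/M_0,\,D/M_0)=\delta .
\end{equation}
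We call a sequence of matrices \emph{nearly tight} if $M\|\Phi\Phi^T\|_F^2/\|\Phi\|_F^4\to1$. This includes all tight frames, that is, all matrices with orthogonal rows of equal length.

\begin{theorem}\label{thm:main}
Fix $\delta,\epsilon\in(0,1)$. Let $N/K\to\infty$, and let $D\ge0$ vary arbitrarily.
\begin{enumerate}
\item[(a)] If $M\ge(1+\epsilon)M_0$, then a matrix with i.i.d.\ centered Gaussian entries of a suitable variance is eventually $(M-D,K,\delta)$-democratic with probability at least $1-2e^{-cM}$, where $c=c(\delta,\epsilon)>0$.
\end{enumerate}
Suppose instead that $M\le(1-\epsilon)M_0$, and that $\log K/\log\ell\to\infty$.
\begin{enumerate}
\item[(b)] If $\delta\le1/7$, then eventually no real $M\times N$ matrix is $(M-D,K,\delta)$-democratic.
\item[(c)] For every $\delta$, nearly tight matrices eventually fail to be $(M-D,K,\delta)$-democratic. Gaussian matrices of any variance fail with probability tending to one.
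\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (a), by the covering method of~\cite{BDDW}. Put
\[
(\rho,\beta)=\frac{(h/M_0,\,D/M_0)}{1+\epsilon}+(\eta,\eta).
\]
By Lemma~\ref{lem:law} and compactness, we can choose $\eta=\eta(\delta,\epsilon)>0$ so that $\beta<1$ and $\Delta(\rho,\beta)\le\delta-\eta$. Let $\theta,\tau,\nu$ be given by that lemma, and let $g\in\R^M$ be standard Gaussian. Suppose that deleting at most $D\le\beta M$ entries of $g$ leaves energy at most $\lambda_-M$. Then (\ref{eq:trim}) gives $\cE_\tau(g)\le\lambda_-+\beta\tau=\E_\nu\min(z^2,\tau)$. By Chernoff's bound with parameter $\theta$, this has probability at most $e^{-M\KL(\nu)}=e^{-\rho M}$. Likewise $\mathbb P(\|g\|^2\ge\lambda_+M)\le e^{-\rho M}$.

Take an $\eta'$-net of the unit sphere on each support of size $K$. For fixed $\eta'$ and large $\ell$, these nets contain at most $(3eN/\eta'K)^K\le e^{(\rho-\eta/2)M}$ points. Give the entries of $\Phi$ variance $2/((\lambda_++\lambda_-)M)$. With probability at least $1-2e^{-\eta M/2}$, we then have $|\|\Phi^\Gamma x\|^2-1|\le\delta-\eta$ for all net points $x$ and all $|\Gamma|\ge M-D$. Passing to arbitrary $K$-sparse unit vectors changes the bounds on $\|\Phi^\Gamma x\|$ by at most $\sqrt2\,\eta'/(1-\eta')$. Taking $\eta'$ small proves (a).

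\medskip\noindent\emph{Setting up the converse.}
Suppose that democratic matrices as in (b) or (c) exist along a subsequence, and put $\kappa=(1+\delta)/(1-\delta)$. Let $A$ be the positive multiple of $\Phi$ for which $\Sigma=AA^T/N$ has trace $M$. Define
\[
\au=\max_x\frac{\|Ax\|^2}M,\qquad \al=\min_x\min_{|\Gamma|\ge M-D}\frac{\|A^\Gamma x\|^2}M,
\]
where $x$ ranges over $K$-sparse unit vectors. Then $\al\le1\le\au\le\kappa\al$.

Passing to a further subsequence, we may assume that $(h/M_0,D/M_0)$ converges. Let $(\rho,\beta)$ be its limit multiplied by a constant slightly larger than one, and evaluate $\lambda_\pm$ there. Then $\lambda_+/\lambda_->\kappa$, eventually $D\ge\beta M$, and $\liminf h/M>\rho$ if $\rho>0$. In case (b) we have $\kappa\le4/3$, so we can also arrange that $\lambda_+/\lambda_-\le1.36$. We reach a contradiction by showing that
\begin{equation}\label{eq:goal}
\liminf\ (\lambda_-\au-\lambda_+\al)\ge0 .
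\end{equation}

Suppose first that $\rho=0$. Then $\beta>0$, $\lambda_+=1$ and $\lambda_-=\cT_\beta(\gamma)$. Let $x$ have i.i.d.\ $\cN(0,1/K)$ entries on a fixed support of size $K$. The entries of $Ax$ are Gaussian with average variance at most $\au$, so $\E\,\cE_\tau(Ax)-\beta\tau\le\lambda_-\au$ for all $\tau$. By the Gaussian Poincar\'e inequality, $\cE_\tau(Ax)$ has variance at most $4\tau\kappa/K$. It is $1$-Lipschitz in $\tau$, so it concentrates uniformly on $[0,2\kappa/\beta]$. Since $\|x\|\to1$ in probability, (\ref{eq:trim}) gives (\ref{eq:goal}).

From now on $\rho>0$, so $M=O(h)=o(N)$. We also have $h=O(M)$. Indeed, with $k=\lfloor K/2\rfloor$ there are at least $(N/4k)^{k/2}$ $k$-sparse unit vectors at mutual distance at least one~\cite[Lemma 10.12]{FR}. Comparing volumes around their images gives $(N/4k)^{k/2}\le(1+2\sqrt\kappa)^M$.

Next we make $\Sigma$ invertible. Let $P$ be the orthogonal projector onto $\ker A$. With probability tending to one, a standard Gaussian $M\times N$ matrix $G$ satisfies $\|G\|\le2\sqrt N$, $GPG^T\succeq(N/4)I$, and $\|Gx\|=O(\sqrt M)\|x\|$ for all $K$-sparse $x$. Replace $A$ by $A+G/\ell$. This changes $\au$ and $\al$ by $o(1)$, and changes $\Sigma$ by $o(\sqrt M)$ in Frobenius norm. Since $(A+G/\ell)P=GP/\ell$, we now have $\Sigma\succeq I/(4\ell^2)$. Rescale by $1+o(1)$ to restore $\tr\Sigma=M$.

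We can now use Theorem~\ref{thm:steer}. Given a factorization $\Sigma=LL^T$ and a suitable random vector $z$ with independent entries of total relative entropy at most $\rho M$, it provides a $K$-sparse $x$ with
\[
\|x\|\to1,\qquad \cE_\tau(Ax)=\E\,\cE_\tau(Lz)+o(1).
\]

\medskip\noindent\emph{A signal with large measurements.}
Let $e_1,\dots,e_M$ be the eigenvalues of $\Sigma$. Choose $L$ with $L^TL=\diag(e_i)$, and take $z_i\sim\cN(0,t_i)$. Theorem~\ref{thm:steer} with $\tau=\infty$ gives
\begin{equation}\label{eq:var}
\au\ge\frac1M\sum_ie_it_i-o(1)\qquad\text{whenever }1\le t_i=O(1)\text{ and }\sum_iJ(t_i)\le\rho M .
\end{equation}
(The theorem requires a finite list of laws, so round the $t_i$ down to an arbitrarily fine grid.)

Fix a large constant $H$, and put
\[
e_i'=\min(e_i,H),\qquad m=\frac1M\sum_ie_i',\qquad q=\Big(\frac1M\sum_ie_i'^2\Big)^{1/2}.
\]
At most $M/H$ eigenvalues exceed $H$. Apply (\ref{eq:var}) with $t_i=\sqrt H$ for these and $t_i=1$ otherwise. This shows that eventually
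\begin{equation}\label{eq:m}
q\ge m\ge1-2\kappa/\sqrt H .
\end{equation}
Now take $t_i=1+(\lambda_+-1)e_i'/q$. The function $u\mapsto J(1+\sqrt u)$ is concave, since its derivative is $1/(4+4\sqrt u)$. Hence $\sum_iJ(t_i)\le MJ(\lambda_+)=\rho M$, and (\ref{eq:var}) gives
\begin{equation}\label{eq:up}
\au\ge\lambda_++(\lambda_+-1)(q-1)-o(1).
\end{equation}

\medskip\noindent\emph{A signal that is vulnerable to erasures.}
Take $L=\Sigma^{1/2}$, and let the $z_i$ be i.i.d.\ with the minimizing law $\nu$ of Lemma~\ref{lem:law}. Row $i$ of $L$ has norm $\sigma_i=\Sigma_{ii}^{1/2}$. By Theorem~\ref{thm:mix},
\[
\cT_\beta\big((Lz)_i\big)\le\sigma_i^2\lambda_-+C_*(\sigma_i^2-\sigma_iL_{ii}),\qquad
C_*=\frac{2(\lambda_+-1)(1-\lambda_-)}{\lambda_-}.
\]
Combine this with Theorem~\ref{thm:steer}. If $\beta>0$, use (\ref{eq:trim}) with $\tau\le2\kappa/\beta$; if $\beta=0$, use $\tau=\infty$. We obtain
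\[
\al\le\lambda_-+C_*\Big(1-\frac1M\sum_i\sigma_iL_{ii}\Big)+o(1).
\]
Let $\Sigma'$ have the eigenvectors of $\Sigma$ and the eigenvalues $e_i'$. Let $r_i,d_i,q_i^2$ be the diagonal entries of $\Sigma'^{1/2},\Sigma',\Sigma'^2$. H\"older's inequality gives $d_i^3\le r_i^2q_i^2$, so $\sigma_iL_{ii}\ge\sqrt{d_i}\,r_i\ge d_i^2/q_i$. By Cauchy--Schwarz, the average of $d_i^2/q_i$ is at least $m^2/q$, which is at least $2m-q$. Therefore
\begin{equation}\label{eq:low}
\al\le\lambda_-+C_*(q-1)+2C_*(1-m)+o(1).
\end{equation}

\medskip\noindent\emph{Conclusion.}
By (\ref{eq:m}), (\ref{eq:up}) and (\ref{eq:low}),
\[
\lambda_-\au-\lambda_+\al\ge\lambda_-(\lambda_+-1)\Big[1-2\frac{\lambda_+}{\lambda_-}\Big(\frac1{\lambda_-}-1\Big)\Big](q-1)-O(H^{-1/2})-o(1).
\]
In case (b) the bracket is at least $1-2(1.36)(0.36)>0$, and $q-1\ge-O(H^{-1/2})$. For nearly tight matrices we also have $q\le1+o(1)$, so the sign of the bracket does not matter. In both cases (\ref{eq:goal}) follows on letting $H\to\infty$.

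Finally, near tightness was used only when $\rho>0$, and then $M=o(N)$. In that case Gaussian matrices are nearly tight in probability, because $\E\|GG^T/N-I\|_F^2=M(M+1)/N$. This completes the proof of (c).
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The cost of robustness}

The threshold has a closed form for small $\delta$. As $\rho,\beta\to0$, both $\lambda_+(\rho)-1$ and $1-\lambda_-(\rho,0)$ are asymptotic to $2\sqrt\rho$, while $b_0:=1-\cT_\beta(\gamma)\sim2\beta\log(1/\beta)$. Moreover,
\[
\lambda_-(\rho,0)-\big(\sqrt{b_0}+\sqrt{2\rho}\big)^2\le\lambda_-(\rho,\beta)\le\lambda_-(\rho,0)(1-b_0).
\]
The upper bound comes from a Gaussian $\nu$. The lower bound holds because the square root of the erased energy $\E_\nu z^2-\cT_\beta(\nu)$ is $1$-Lipschitz in the Wasserstein distance $W_2$, and $W_2(\nu,\gamma)^2\le2\KL(\nu)$ by~\cite{Tal}. Hence $\Delta(\rho,\beta)\sim2\sqrt\rho+\beta\log(1/\beta)$. On the curve $\Delta=\delta$ we have $\beta\log(1/\beta)=\beta\log(1/\delta)+o(\delta)$. Solving (\ref{eq:M0}) gives
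\[
M_0\sim\frac{\big(\sqrt h+\sqrt{h+\delta D\log(1/\delta)}\,\big)^2}{\delta^2}\qquad(\delta\to0),
\]
uniformly in $h$ and $D$.

The experiments in~\cite{DLBB} suggested that each adversarial erasure costs more than one measurement. In the RIP sense, Theorem~\ref{thm:main} gives the exact rate. When $D/h\to\infty$, the ratio $D/M_0$ tends to $\mathbb P(\chi_1^2>\tau)$, where $\mathbb P(\chi_3^2\le\tau)=(1-\delta)/(1+\delta)$. For $\delta=1/7$ this is about $0.043$. Each erasure then costs about $23$ measurements, and no choice of matrix lowers this cost.

\subsection{Scope of the converse}

The hypothesis on $K$ covers $K=N^a$ for every $0<a<1$, and all larger $K=o(N)$. Some growth condition is necessary. For $K=1$, a matrix with entries of equal magnitude loses only a fraction $\beta$ of the energy, which is less than a Gaussian matrix loses.

We have not proved (b) for $\delta>1/7$. Correlation between rows weakens our erasure attack in (\ref{eq:low}) but raises the upper isometry bound in (\ref{eq:up}). The condition $\delta\le1/7$ ensures that the second effect is the larger one. For arbitrary matrices and arbitrary $\delta$, the same proof with $\nu=\cN(0,\lambda_-(\rho,0))$ gives the weaker necessary condition
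\[
\frac{1+\delta}{1-\delta}\ge\frac{\lambda_+(\rho)}{\lambda_-(\rho,0)\,\lambda_-(0,\beta)} .
\]

\section{Theorems}\label{sec:thms}

Two theorems remain to be proved. The first concerns sums of independent variables with the minimizing law, which we now identify.

\begin{lemma}\label{lem:law}
For $\rho>0$ there are $\theta>0$ and $\tau\in(0,\infty]$ such that the law $d\nu\propto e^{-\theta\min(z^2,\tau)}d\gamma$ satisfies $\KL(\nu)=\rho$ and $\nu(z^2>\tau)=\beta$. For this law,
\[
\lambda_-(\rho,\beta)=\cT_\beta(\nu)=\E_\nu[z^2;\,z^2\le\tau].
\]
The function $\Delta$ is continuous on $[0,\infty)\times[0,1)$. It increases strictly from $0$ to $1$ along every ray from the origin, and its level sets are compact.
\end{lemma}

\begin{proof}
If $\beta=0$, take $\tau=\infty$ and solve $J(1/(1+2\theta))=\rho$. If $\beta>0$, consider the odds
\[
\frac{\nu(z^2>\tau)}{\nu(z^2\le\tau)}=\frac{\gamma(z^2>\tau)}{\int_{z^2\le\tau}e^{\theta(\tau-z^2)}d\gamma}.
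\]
They decrease strictly from $\infty$ to $0$ in $\tau$, and they tend to $0$ as $\theta\to\infty$. Thus $\nu(z^2>\tau)=\beta$ defines a continuous function $\tau(\theta)$ that tends to $0$. Along this curve $\KL(\nu)$ is continuous and starts at $0$. It tends to infinity, because $\nu$ gives mass $1-\beta$ to a shrinking interval. So it takes the value $\rho$.

Write $f=\min(z^2,\tau)$. If $\KL(\nu')\le\rho$, then the relative entropy of $\nu'$ with respect to $\nu$ equals $\KL(\nu')-\rho+\theta(\E_{\nu'}f-\E_\nu f)$. It is nonnegative, so $\E_{\nu'}f\ge\E_\nu f$. The supremum defining $\cT_\beta(\nu)$ is reached at our $\tau$, because the function being maximized is concave with derivative $\nu(z^2>\tau)-\beta$. Hence $\cT_\beta(\nu')\ge\cT_\beta(\nu)=\E_\nu[z^2;z^2\le\tau]$.

The function $\lambda_-$ is nonincreasing in each variable. Mixing a law with $\gamma$ shows that $\lambda_-(t\rho,t\beta)\le t\lambda_-(\rho,\beta)+1-t$ for $0<t<1$, which gives upper semicontinuity. Lower semicontinuity holds because $\cT_\beta(\nu)$ is jointly lower semicontinuous and the sublevel sets of $\KL$ are weakly compact. The remaining claims follow because $\lambda_+$ increases strictly to infinity and $\cT_\beta(\gamma)$ decreases strictly to zero.
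\end{proof}

\begin{theorem}\label{thm:mix}
Let $z_1,\dots,z_M$ be i.i.d.\ with the law $\nu$ of Lemma~\ref{lem:law}. Let $v$ be a unit vector with $v_1\ge0$, and put $Y=\sum_iv_iz_i$. Then
\[
\cT_\beta(Y)\le\lambda_-+C_*(1-v_1),\qquad C_*=2(\lambda_+-1)(1-\lambda_-)/\lambda_- .
\]
\end{theorem}

\begin{proof}
Since $\E Y^2=\E z_1^2$, the case $\beta=0$ is immediate. For $\beta>0$ it suffices to show that $\E k(Y)\ge\E k(z_1)-C_*(1-v_1)$ for every function $k(y)=(y^2-\tau')_+$ with $\tau'\ge0$.

Let $X,X'$ be independent $\cN(0,s)$ variables, where $s=1/(1+2\theta)$. The density of $\nu$ with respect to $\cN(0,s)$ is $p(x)\propto e^{\theta(x^2-\tau)_+}$, which is even and convex. Thus $|z_i|$ stochastically dominates $|X|$. By symmetry, $\E\phi(z_i)\ge\E\phi(X)$ for all convex $\phi$. Replacing $z_2,\dots,z_M$ by Gaussians one at a time gives $\E k(Y)\ge F(v_1)$, where
\[
F(r)=\E\,p(X)k(X_r),\qquad X_r=rX+\sqrt{1-r^2}\,X'.
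\]
Note that $F(1)=\E k(z_1)$. Both $p'$ and $k'$ are nondecreasing, so Gaussian integration by parts and the rearrangement inequality give
\[
F'(r)=s\,\E\,p'(X)k'(X_r)\le s\,\E\,p'(X)k'(X)\le4\theta\,\E_\nu[z^2;\,z^2>\tau].
\]
Integration by parts under $\nu$ gives $\E_\nu z^2=1-2\theta\lambda_-$. In particular $\E_\nu[z^2;z^2>\tau]\le1-\lambda_-$. Centered Gaussians minimize $\KL$ at a given second moment, so
\[
\rho\ge J(1-2\theta\lambda_-)\ge J(1+2\theta\lambda_-).
\]
Hence $2\theta\lambda_-\le\lambda_+-1$. It follows that $F'\le C_*$, and we integrate from $v_1$ to $1$.
\end{proof}

We turn to the construction of sparse signals. For the rest of the paper we assume the following.
\begin{enumerate}
\item[(A1)] $\ell\to\infty$, $\log K/\log\ell\to\infty$, and $0<\rho<\liminf h/M\le\limsup h/M<\infty$.
\item[(A2)] $A$ is an $M\times N$ matrix with $\|Ax\|^2=O(M)\|x\|^2$ for all $K$-sparse $x$. Moreover $AA^T/N=LL^T$, where $L$ is square and $\|L^{-1}\|=O(\ell)$.
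\item[(A3)] $z\in\R^M$ has independent entries, whose laws $\nu_i$ satisfy $\sum_i\KL(\nu_i)\le\rho M$. These laws come from a fixed finite list, and each $\log(d\nu_i/d\gamma)$ is even and either Lipschitz or quadratic.
\end{enumerate}

The plan is to add randomly chosen columns of $A$ one at a time. Their fluctuations play the role of a Brownian motion, and we bias the choice of columns to create a drift. Several ideas here are borrowed. The drift is F\"ollmer's~\cite{Fol,Leh}. Incremental algorithms guided by stochastic control have been used for Gaussian matrices by Montanari~\cite{Mon} and by Montanari and Zhou~\cite{MZ}. Successive selection of columns with unequal coefficients appears in sparse regression codes~\cite{VST}. The weights on our columns evolve as in Eldan's stochastic localization~\cite{Eld,CE}. Our task is to show that these weights produce the required drift when $A$ is deterministic.

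\begin{lemma}\label{lem:drift}
For each $\varepsilon>0$ there are an integer $T$ and odd functions $\alpha_{t,i}:\R^{t-1}\to\R$, $1\le t\le T$, with the following properties. They are bounded, have bounded derivatives of all orders, and depend on $i$ only through $\nu_i$. If $g\in\R^T$ is standard Gaussian and
\[
Z_i(g)=T^{-1/2}\sum_{t=1}^T\big(g_t+\alpha_{t,i}(g_1,\dots,g_{t-1})\big),
\]
then $\frac12\sum_t\E\alpha_{t,i}^2\le\KL(\nu_i)+\varepsilon$, and $\E(Z_i(g)-z_i)^2\le\varepsilon^2$ under some coupling.
\end{lemma}

\begin{proof}
Let $b$ be a Brownian motion, and put $\psi_s(x)=\E\frac{d\nu_i}{d\gamma}(x+b_{1-s})$. F\"ollmer's theorem~\cite{Fol,Leh} states that the solution of
\[
dX_s=db_s+u_s\,ds,\qquad u_s=(\log\psi_s)'(X_s),\qquad X_0=0,
\]
satisfies $X_1\sim\nu_i$ and $\frac12\E\int_0^1u_s^2\,ds=\KL(\nu_i)$. Under (A3) the drift is either linear, or bounded and smooth for $s<1$. The solution is therefore strong and unique, and $u$ is an odd functional of $b$.

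Consider processes that are constant on the intervals of a dyadic grid, with values that are smooth functions of the earlier grid increments, bounded along with their derivatives. They are dense among square-integrable adapted processes. Approximate $u$ by one of them, on a grid of mesh $1/T$ common to the finite list of laws. Taking its odd part does not increase the error. Finally write its value on the $t$th interval as $\sqrt T\alpha_{t,i}$, and put $g_t=\sqrt T(b_{t/T}-b_{(t-1)/T})$.
\end{proof}

Fix a small $\varepsilon$ and the functions of Lemma~\ref{lem:drift}. Then fix $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
\frac{\rho+\varepsilon+T\eta/2}{1-\eta}<\liminf\frac hM .
\end{equation}
We write $\tO(a)$ for a quantity bounded by $\ell^Ca$ for some constant $C$. We write $\tl(a)$ for a quantity bounded by $\omega a$, where $\omega$ is deterministic and $\omega\ell^C\to0$ for every $C$. These bounds are uniform in all indices. By (A1), $M/K=\tO(1)$ and $\log N=M^{o(1)}$, and both $M^{-c}$ and $e^{-c\ell}$ are $\tl(1)$ for every $c>0$. ``With high probability'' means with probability tending to one. By Markov's inequality, a nonnegative variable with mean $\tl(a)$ is $\tl(a)$ with high probability.

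Splitting the columns of $A$ into blocks of size $K$ shows that $\|L\|=\tO(1)$. Let $V=L^{-1}A$, so that $VV^T=NI$. Denote its columns by $v_1,\dots,v_N$, and their entries by $v_{ij}$. By (A2), $\|v_j\|^2=\tO(M)$, and for every unit vector $u$,
\begin{equation}\label{eq:top}
\text{the $K$ largest of the $\langle v_j,u\rangle^2$ sum to $\tO(M)$, and each of the others is $\tO(1)$.}
\end{equation}
From now on column indices range over $\{\pm1,\dots,\pm N\}$, with $v_{-j}=-v_j$. For each stage $t\le T$ define
\[
Q_{t,j}=\sum_iv_{ij}^2\,\E\alpha_{t,i}^2,\qquad c_{t,j}=\Big(\frac{2(1-\eta)\ell}{Q_{t,j}+\eta M}\Big)^{1/2},\qquad \xi_{t,j}=c_{t,j}v_j .
\]
Then $c_{t,j}^2=\tO(1/M)$, $c_{t,j}^{-2}=\tO(M)$ and $\|\xi_{t,j}\|=\tO(1)$.

Put $\Lambda=e^{(1-\eta/2)\ell}$, so that $\Lambda M/N=\tl(1)$. Call weights $w=(w_j)$ \emph{capped} if $0\le w_j\le\Lambda$ and $\bar w:=\frac1{2N}\sum_jw_j\le3$. Suppressing the stage index, we associate with them the rates and the matrix
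\[
\mu_j=\frac{w_j}{2Nc_j^2},\qquad S=\sum_j\mu_j\xi_j\xi_j^T=\frac1{2N}\sum_jw_jv_jv_j^T .
\]
Capped weights satisfy, for all $u\in\R^M$,
\begin{equation}\label{eq:cap}
\max_j\mu_j=\tl(1),\quad \sum_j\mu_j=\tO(M),\quad \|S\|=\tO(1),\quad \sum_j\mu_j|\langle\xi_j,u\rangle|^p=\tl(\|u\|^p)\ \ (p=3,4).
\end{equation}
The first two bounds are immediate. For the others, split the sum as in (\ref{eq:top}). For unit $u$ and $p=2,3,4$, this bounds $\sum_j\mu_j|\langle\xi_j,u\rangle|^p$ by $\tO(\Lambda M/N)+\tO(M^{1-p/2})$. Call capped weights \emph{balanced} if $\|S-I\|_F=\tl(\sqrt M)$. The weights $w\equiv1$ are balanced, since they give $S=I$.

Stage $t$ occupies the time interval $(t-1,t]$. At its start we choose balanced weights as a function of the past. During the stage, the indices $k$ fire according to independent Poisson clocks with rates $\mu_k$. Let $\widetilde n_k$ be the number of firings of $k$ minus its integrated rate. Let $W(s)$ be the $M\times T$ matrix whose $t$th column is $\sum_k\int\xi_{t,k}\dn_k$, integrated over $(t-1,t]\cap(0,s]$. Define $W^\circ(s)$ in the same way from the increments of a standard Brownian motion in $\R^M$. Their rows are $W_i$ and $W_i^\circ$, and $Z(W)$ is the vector with entries $Z_i(W_i)$. Inside time integrals, $\mu_k$, $\xi_k$, $S$ and all derivatives refer to the current stage and its column.

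The next lemma says that $W$ behaves like $W^\circ$, however the balanced weights are chosen.

\begin{lemma}\label{lem:clt}
\begin{enumerate}
\item[(a)] Let $r\le T$, and let $f_1,\dots,f_M:\R^T\to\R$ have uniformly bounded derivatives of orders one to three. Put $f_{i,s}=\E f_i(\,\cdot+W_i^\circ(r)-W_i^\circ(s))$ and $B_s=\diag\big(\partial f_{i,s}(W_i(s-))\big)$. Then
\[
\big(f_i(W_i(r))-\E f_i(W_i^\circ(r))\big)_{i\le M}=\sum_k\int_0^rB_s\xi_k\dn_k+e,\qquad \E\|e\|^2=\tl(M).
\]
\item[(b)] Let $f:\R\to\R$ be fixed, with bounded second and third derivatives, and put $F(W)=\sum_if\big((LZ(W))_i\big)$. Then $F(W(T))=\E F(W^\circ(T))+\tl(M)$ with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $F$ of $W$, let $\Delta_kF$ be its increment when $\xi_k$ is added to the current column, and put
\[
R_kF=\Delta_kF-\langle\nabla F,\xi_k\rangle-\tfrac12\xi_k^T\nabla^2F\,\xi_k .
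\]
The function $F_s=\E F(\,\cdot+W^\circ(r)-W^\circ(s))$ solves the backward heat equation. So It\^o's formula gives
\begin{equation}\label{eq:ito}
F(W(r))-\E F(W^\circ(r))=\sum_k\int_0^r\Delta_kF_s\dn_k+\int_0^r\Big[\tfrac12\tr\big((S-I)\nabla^2F_s\big)+\sum_k\mu_kR_kF_s\Big]ds .
\end{equation}

For (a), take $F=f_i(W_i)$. By (\ref{eq:cap}), the bracket is $O(|S_{ii}-1|)+\tl(1)$. Replacing $\Delta_kF_s$ by $(B_s\xi_k)_i$ changes the first term by a martingale whose predictable variation has rate $O(\sum_k\mu_k\xi_{k,i}^4)=\tl(1)$. Now square and sum over $i$.

For (b), put $\Theta=1+\|W\|_F/\sqrt M$, $y=LZ(W)$ and $u=L^Tf'(y)$, so that $\|u\|=\tO(\Theta\sqrt M)$. Let $B'$ and $B''$ be the bounded diagonal matrices of first and second derivatives of the $Z_i$. Then
\[
\nabla F=B'u,\qquad \nabla^2F=\diag(B''u)+B'L^T\diag(f''(y))LB',
\]
so $\|\nabla^2F\|_F=\tO(\Theta\sqrt M)$. Adding $\xi_k$ changes $y$ by $LB'\xi_k$ plus a vector of norm $\tO(\|\xi_k\|_4^2)$. Since $\|\xi_k\|=\tO(1)$, Taylor expansion of $f$ and of the $Z_i$ gives
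\begin{align*}
|R_kF|&=\tO\Big(\sum_i|u_i||\xi_{k,i}|^3+\|\xi_k\|_4^2+\|LB'\xi_k\|_3^3\Big),\\
|\Delta_kF|&=\tO\big(|\langle B'u,\xi_k\rangle|+\|u\|\,\|\xi_k\|_4^2+1\big).
\end{align*}
Apply (\ref{eq:cap}) to the coordinate vectors and to the rows of $LB'$. This shows that $\sum_k\mu_k\|\xi_k\|_4^4$ and $\sum_k\mu_k\|LB'\xi_k\|_3^3$ are $\tl(M)$. By Cauchy--Schwarz, so is $\sum_k\mu_k\|\xi_k\|_4^2$. Therefore
\[
\sum_k\mu_k|R_kF|=\tl(\Theta M),\qquad \sum_k\mu_k(\Delta_kF)^2=\tl(\Theta^2M^2).
\]
These bounds, and the bound on $\nabla^2F$, hold at every $W$. They pass to the averages $F_s$ by Jensen's inequality. Since $\E\Theta^2=O(1)$ at all times, both terms in (\ref{eq:ito}) have expected absolute value $\tl(M)$.
\end{proof}

The central step is to choose weights that create the drift while remaining balanced.

\begin{lemma}\label{lem:weights}
Suppose that stages $1,\dots,t-1$ use balanced weights, and let $\alpha_t\in\R^M$ have entries $\alpha_{t,i}(W_i(t-1))$. Then there are balanced weights for stage $t$, determined by the past, such that with high probability
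\[
\bar w=1+\tl(1),\qquad \sum_j\mu_{t,j}=\frac1{2N}\sum_jc_{t,j}^{-2}+\tl(M),\qquad \Big\|\sum_j\mu_{t,j}\xi_{t,j}-\alpha_t\Big\|=\tl(\sqrt M).
\]
\end{lemma}

\begin{proof}
For $t=1$ we have $\alpha_1=0$, and we take $w\equiv1$. Let $t>1$. The $\alpha_{t,i}$ have Gaussian mean zero, so Lemma~\ref{lem:clt}(a) gives bounded diagonal matrices $B_s$ with
\begin{equation}\label{eq:rep}
\alpha_t=\sum_k\int_0^{t-1}B_s\xi_k\dn_k+e,\qquad\E\|e\|^2=\tl(M).
\end{equation}
We mark quantities belonging to stage $t$ with a prime. Put
\[
\chi_{jk}=\langle\xi_j',B_s\xi_k\rangle,\qquad \bar\chi_{jk}=\chi_{jk}1_{\{|\chi_{jk}|\le1/2\}}.
\]
By (\ref{eq:cap}),
\begin{equation}\label{eq:chi}
\sum_k\mu_k\chi_{jk}^2=\tO(1),\qquad \sum_k\mu_k(\chi_{jk}-\bar\chi_{jk})^2\le2\sum_k\mu_k|\chi_{jk}|^3=\tl(1).
\end{equation}
Let candidate weights evolve on $[0,t-1]$ according to
\[
w_j(0)=1,\qquad dw_j=w_j(s-)\sum_k\bar\chi_{jk}\dn_k .
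\]
When $w_j$ first reaches or exceeds $\Lambda/2$, we stop it and say that $j$ is \emph{retired}. If $\bar w$ reaches or exceeds $2$, we stop all the weights. A jump multiplies a weight by a factor in $[1/2,3/2]$. Hence the weights are martingales and are always capped, so (\ref{eq:cap}) applies to the resulting $\mu_j'(s)$ and $S'(s)$.

\medskip\noindent\emph{Step 1: the weights stay balanced.}
Let $\phi_j$ be fixed vectors of norm $\tO(1)$ in a Euclidean space. The predictable variation of $\sum_j\mu_j'\phi_j$ has rate at most
\[
\sum_{j,l}\mu_j'\mu_l'\,|\langle\phi_j,\phi_l\rangle|\,\Big|\sum_k\mu_k\bar\chi_{jk}\bar\chi_{lk}\Big| .
\]
By (\ref{eq:chi}), the inner sum is $g_{jl}+\tl(1)$, where $g_{jl}=\langle\xi_j',B_sSB_s\xi_l'\rangle$. By (\ref{eq:cap}),
\[
\sum_{j,l}\mu_j'\mu_l'|g_{jl}|^3\le\omega^3M\qquad\text{for some }\omega=\tl(1).
\]
Since $|g|\le\omega+|g|^3/\omega^2$, the rate is
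\[
\tl\Big(M+\sum_{j,l}\mu_j'\mu_l'|\langle\phi_j,\phi_l\rangle|\Big).
\]
For $\phi_j=\xi_j'\xi_j'^T$, the double sum is $\|S'\|_F^2=\tO(M)$. For $\phi_j=1$ and for $\phi_j=Mc_j'^2$, it is $\tO(M^2)$. By Doob's inequality, with high probability we have, for all $s$,
\begin{equation}\label{eq:stay}
\|S'(s)-I\|_F=\tl(\sqrt M),\qquad \sum_j\mu_j'(s)=\sum_j\mu_j'(0)+\tl(M),\qquad \bar w(s)=1+\tl(1).
\end{equation}
On this event the weights are never all stopped.

\medskip\noindent\emph{Step 2: most columns accumulate the planned variance.}
Put $P_j=\int_0^{t-1}\sum_k\mu_k\chi_{jk}^2\,ds$. We claim that
\begin{equation}\label{eq:qv}
\E\sup_{w\text{ capped}}\frac1{2N}\sum_jw_j\big|P_j/c_j'^2-Q_j'\big|=\tl(M).
\end{equation}
Let $d_i(s)$ be $(B_s)_{ii}^2$ minus the mean that it would have if $W$ were replaced by $W^\circ$. By the It\^o isometry, these means integrate to $\E\alpha_{t,i}^2$. Hence
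\[
P_j/c_j'^2-Q_j'=\int_0^{t-1}\Big[v_j^TXv_j+\sum_iv_{ij}^2d_i(s)\Big]ds,\qquad X=B_s(S-I)B_s .
\]
Write $|X|=(X^2)^{1/2}$. We have $|v_j^TXv_j|\le v_j^T|X|v_j$. By (\ref{eq:cap}), any capped average of the right side is $\tO(\tr|X|)=\tO(\sqrt M\|X\|_F)=\tl(M)$.

In the second term, the $K$ largest entries in each row of $V$ contribute at most $M\cdot\tO(\Lambda M/N)=\tl(M)$ to any capped average, by (\ref{eq:top}). What remains is $\langle p_j,d(s)\rangle$, where $p_j$ is a deterministic vector with entries $\tO(1)$. Apply Lemma~\ref{lem:clt}(a) to $d(s)$, with $r=s$. Its error term contributes $\tl(M)$ to $\E\max_j|\langle p_j,d(s)\rangle|$. Its martingale term, paired with $p_j$, has jumps at most $a=\tO(\sqrt M)$ and predictable variation at most $b=\tO(M)$. Such a martingale exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2b+2ax)}$, by Bernstein's inequality~\cite[Lemma 2.1]{vdG}. So the expected maximum over $j$ is $\tO(\sqrt M\log N)=\tl(M)$. Integrating over $s$ proves (\ref{eq:qv}).

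\medskip\noindent\emph{Step 3: little weight is retired.}
We show that
\begin{equation}\label{eq:ret}
\E\,\frac1{2N}\sum_{j\text{ retired}}w_j(t-1)=\tl(1).
\end{equation}
If $P_j>2(1-\eta)\ell$, then $P_j/c_j'^2-Q_j'>\eta M$. By (\ref{eq:qv}), these indices contribute $\tl(1)$.

For the others, take $p=1+\eta/2$. The process
\[
w_j(s)^p\exp\Big(-\int_0^s\sum_k\mu_k\big[(1+\bar\chi_{jk})^p-1-p\bar\chi_{jk}\big]\Big),
\]
stopped along with $w_j$, is a nonnegative martingale with mean one. The bracket is at most $\frac12p(p-1)\chi_{jk}^2+|\chi_{jk}|^3$. By (\ref{eq:chi}) and Markov's inequality,
\[
\Lambda\,\mathbb P\big(j\text{ retires},\ P_j\le2(1-\eta)\ell\big)\le\Lambda(\Lambda/2)^{-p}e^{p(p-1)(1-\eta)\ell+1}=O(e^{-\eta^3\ell/4}).
\]
This proves (\ref{eq:ret}).

\medskip\noindent\emph{Step 4: the drift is correct.}
Let $S_{\rm act}'$ be the part of $S'$ that comes from weights that have not been stopped. On the event (\ref{eq:stay}), the difference $S'-S_{\rm act}'$ comes from retired indices only. Its squared Frobenius norm is at most $\|S'\|$ times its trace. So (\ref{eq:stay}) and (\ref{eq:ret}) give, with high probability,
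\begin{equation}\label{eq:act}
\sup_s\|S_{\rm act}'(s)-I\|_F^2=\tl(M).
\end{equation}
Consider the martingale
\[
\sum_j\mu_j'(s)\xi_j'-\sum_k\int_0^sB_r\xi_k\dn_k .
\]
It starts at zero, by the symmetry between $j$ and $-j$. When $k$ fires, it jumps by
\[
(S_{\rm act}'-I)B_s\xi_k-\sum_{j\text{ not stopped}}\mu_j'(\chi_{jk}-\bar\chi_{jk})\xi_j' .
\]
The second term has squared norm at most $\|S'\|\sum_j\mu_j'(\chi_{jk}-\bar\chi_{jk})^2$. By (\ref{eq:cap}) and (\ref{eq:chi}), the predictable variation has rate $\tO(\|S_{\rm act}'-I\|_F^2)+\tl(M)$. Stop the martingale when the bound (\ref{eq:act}) first fails, and apply Chebyshev's inequality. With high probability its final value has norm $\tl(\sqrt M)$. By (\ref{eq:rep}), this is the last assertion of the lemma.

We therefore use the weights $w(t-1)$ if they satisfy the first bound in (\ref{eq:stay}), and $w\equiv1$ otherwise.
\end{proof}

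\begin{theorem}\label{thm:steer}
Assume (A1)--(A3), and fix $\tau_0<\infty$. Then there are $K$-sparse vectors $x$ with $\|x\|\to1$ such that
\[
\cE_\tau(Ax)=\E\,\cE_\tau(Lz)+o(1)\qquad\text{uniformly for }\tau\in[0,\tau_0]\cup\{\infty\}.
\]
\end{theorem}

\begin{proof}
Run all $T$ stages with the weights of Lemma~\ref{lem:weights}. Start with $x=0$. Whenever $j$ fires in stage $t$, add $\operatorname{sign}(j)c_{t,j}/\sqrt T$ to coordinate $|j|$ of $x$. The estimates below hold with high probability.

Since $VV^T=NI$, the average of $Q_{t,j}$ over $j$ is $\sum_i\E\alpha_{t,i}^2$. So the number of firings is
\[
\frac{\sum_{t,i}\E\alpha_{t,i}^2+T\eta M}{2(1-\eta)\ell}+\tl(M)\le\frac{\rho+\varepsilon+T\eta/2}{1-\eta}\cdot\frac M\ell+\tl(M).
\]
By (\ref{eq:eta}) this is less than $K$. Thus $x$ is $K$-sparse.

The sum of $c_{t,j}^2/T$ over all firings has compensator $\frac1T\sum_t\bar w_t=1+\tl(1)$. It differs from this compensator by a martingale of variance $\tO(1/M)$. The remaining terms of $\|x\|^2$ come from pairs of firings at the same coordinate, and each is $\tO(1/M)$. By the first two bounds in (\ref{eq:cap}), the expected number of such pairs is $\tl(M)$. Hence $\|x\|\to1$.

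By Lemma~\ref{lem:weights}, $\|Vx-Z(W(T))\|=\tl(\sqrt M)$, and so $\|Ax-LZ(W(T))\|=\tl(\sqrt M)$. Apply Lemma~\ref{lem:clt}(b) to $f(y)=y^2$, and to finitely many smooth functions that approximate the functions $\min(y^2,\tau)$, $\tau\le\tau_0$, uniformly within $\varepsilon$. Since $\sqrt{\cE_\tau}$ is $M^{-1/2}$-Lipschitz, we obtain
\[
\cE_\tau(Ax)=\E\,\cE_\tau\big(LZ(W^\circ(T))\big)+O(\varepsilon)+o(1).
\]
Finally, use the couplings of Lemma~\ref{lem:drift} independently in each row. The differences $Z_i-z_i$ are independent and centered, so
\[
\E\|LZ(W^\circ(T))-Lz\|^2\le\varepsilon^2\|L\|_F^2=O(\varepsilon^2M).
\]
Also $\E\|Lz\|^2=O(M)$. Hence $\cE_\tau(Ax)=\E\,\cE_\tau(Lz)+O(\varepsilon)+o(1)$, where the implied constant does not depend on $\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof.
\end{proof}

\end{document}
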